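\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{The $L^\infty$ Learnability of Reproducing Kernel Hilbert Spaces\\ from Randomized Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral lower bounds for learning a reproducing kernel Hilbert space (RKHS) in the $L^\infty$ norm require either noisy labels or a target that is chosen after the inputs. We determine the complexity when the target is fixed first and the learner makes exact, randomized, possibly adaptive queries. Consider any kernel $\kappa(x^\top x')$ on $\Sd$ with $\kappa(t)=\sum_\ell b_\ell t^\ell$ and $b_\ell\ge0$. Up to absolute constants, a polynomial change of $n$ and one factor $d$ in the number of queries, the squared minimax error of $n$ queries is
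\[
\sum_{\ell:\ \binom{d+\ell-1}{\ell}>n} b_\ell\,\min\{1,2^\ell/n\}.
\]
It follows that $\mathrm{poly}(d,1/\epsilon)$ queries achieve accuracy $\epsilon$ if and only if $\kappa$ has radius of convergence greater than one. For the Gaussian kernel $O(d/\epsilon^2)$ queries suffice, and for every fixed $\kappa$ and $\epsilon$ the complexity is $O(d)$. In contrast, with deterministic queries, noisy queries or exact uniform samples, no non-polynomial $\kappa$ is polynomially learnable. The upper bound is attained by a non-adaptive method based on random great circles. The lower bound rests on an inequality for the span of an arbitrary family of symmetric rank-one tensors.
\end{abstract}

\section{Introduction}

A surrogate for a simulator, or a copy of a black-box predictor, is often required to be accurate at every input. This calls for guarantees in the $L^\infty$ norm. In such applications the learner typically chooses the inputs, the labels are computed to high precision, and the target exists before any input is chosen.

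We study this problem for the unit ball of a reproducing kernel Hilbert space (RKHS) with a dot-product kernel
\[
k(x,x')=\kappa(x^\top x'),\qquad x,x'\in\Sd .
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues and $\Lambda(n)=(\sum_{i>n}\mu_i)^{1/2}$. Chen, Long and Wu \cite{CLW23} showed that $\Lambda$ decides whether $L^\infty$ learning from noisy samples is tractable. The answer is negative for the ReLU kernel, and even for the Gaussian kernel. Their lower bound is of order $\min\{1,\varsigma\}\Lambda(n)$ at noise level $\varsigma$, so it says nothing about exact labels. The earlier bound $\Lambda(n)$ of \cite{KWW08} does concern exact labels but, as \cite{CLW23} stresses, its hard target depends on the inputs. Neither result covers the situation described above. Is the spectral barrier a property of the function class, or of these two ways of accessing it?

\medskip\noindent{\bf Our contribution.}
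We show that the barrier comes from the access model, and we identify the quantity that replaces $\Lambda$. Let $\kappa(t)=\sum_\ell b_\ell t^\ell$ with $b_\ell\ge0$.
\begin{itemize}
\item We characterize the minimax error of exact randomized queries for every such $\kappa$, every $d\ge3$ and every budget, up to a polynomial change of the budget (Theorem~\ref{thm:main}). A deterministic learner pays about $D_\ell=\binom{d+\ell-1}{\ell}$ queries for degree $\ell$. A randomized learner pays $\min\{D_\ell,2^\ell\}^{\Theta(1)}$, up to a factor $d$.
\item We deduce that the RKHS is polynomially learnable exactly when $\kappa$ is analytic in a disc of radius greater than one (Corollary~\ref{cor:dich}). This includes the Gaussian kernel. It also yields uniform recovery of smooth two-layer networks of any width. For the ReLU kernel the minimax error has exact order $(\log n)^{-3/4}$ throughout $d^2\le n\le e^d$.
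\item We show that these gains are lost if the queries are deterministic, noisy, or independent and uniform (Proposition~\ref{prop:others}). For a dot-product kernel outside the power series class, even exact uniform samples can be exponentially more efficient than $\Lambda$ suggests (Proposition~\ref{prop:sep}).
\end{itemize}

\subsection{Related Work}

The results of \cite{CLW23} were extended in \cite{CLW25}, which finds kernel ridge regression to be near-optimal for noisy samples, and for exact samples when the worst target is taken for the given inputs. We refer to \cite{KU26} for the current theory of optimal sampling. Dong and Ma \cite{DM23} obtain polynomial $L^\infty$ guarantees for targets drawn from a Gaussian random field. Our guarantees hold for each function in the unit ball.

The closest positive result is due to Kunsch \cite{Kun18}, who builds on Math\'e \cite{Mat91}. He shows that randomization can break the curse of dimensionality for uniform approximation in an RKHS; for Korobov spaces, $O(\epsilon^{-2}d\log d)$ measurements suffice. His measurements are Gaussian linear functionals that involve all Fourier coefficients of the target at once. We use only function values. We know of no earlier method that overcomes the spectral barrier for dot-product kernels with such information. For ReLU networks, \cite{CKM21} gives query algorithms in $L^2$ whose cost is polynomial in the width, and \cite{BGV23} proves hardness in $L^\infty$.

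Our lower bound plants a rank-one tensor in a Gaussian one. Meyer, Swartworth and Woodruff \cite{MSW25} use this type of instance for Kronecker-structured queries, assuming that the queries are well conditioned. Such an assumption would be restrictive here, since a learner can cluster its points to extract derivatives. Proposition~\ref{prop:span} handles arbitrary points. The upper bound draws on three known ideas: restricting a polynomial to a random curve, as in random self-reduction \cite{BF90}; controlling a median of means by VC dimension \cite{Dep20}; and hyperinterpolation \cite{Slo95}.

\section{Preliminaries}

\paragraph*{Notations.}
Throughout, $d\ge3$. We write $\|\cdot\|_p$ for the $L^p$ norm under the uniform probability measure on $\Sd$, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and a subscript marks any further dependence. The orthogonal projection onto a subspace $V$ is $\Pi_V$. Let $(s)_\ell=s(s+1)\cdots(s+\ell-1)$. The space $\mathrm{Sym}^\ell$ of symmetric $\ell$-tensors over $\R^d$ has dimension $D_\ell=(d)_\ell/\ell!$.

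\paragraph*{Spherical harmonics.}
The standard facts below can be found in \cite{AH12}. Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$, and let $P_\ell$ be the Legendre polynomial in dimension $d$, with $P_\ell(1)=1$. The component of degree $\ell$ of a function $f$ is $f_\ell(x)=N_\ell\,\E_u[f(u)P_\ell(x^\top u)]$, where $u$ is uniform, and $\E_uP_\ell(x^\top u)^2=1/N_\ell$. We define $f_{\le L}$, $f_{\ge L}$ and $f_{>L}$ accordingly. If $w$ is a uniform unit vector orthogonal to $u$, Laplace's formula states that
\begin{equation}\label{eq:laplace}
\E_w\,(x^\top u+\ii\,x^\top w)^\ell=P_\ell(x^\top u),\qquad x,u\in\Sd .
\end{equation}
The sequence $N_\ell$ is nondecreasing and lies between $(d-1)_\ell/\ell!$ and twice that number. Together with $(2L)!\le4^L(L!)^2$, this gives the last of the bounds
\begin{equation}\label{eq:dims}
N_\ell\le D_\ell,\qquad \sum_{\ell\le L}N_\ell\le 2D_L,\qquad D_{2L}\le D_L^2,\qquad N_L^2\le4^{L+1}N_{2L}.
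\end{equation}
We also have
\begin{equation}\label{eq:hyper}
\|f_\ell\|_4\le3^{\ell/2}\|f_\ell\|_2 .
\end{equation}
Indeed, this inequality holds for polynomials of degree $\ell$ under the Gaussian measure \cite[Chapter 5]{Jan97}. For a homogeneous polynomial it passes to the sphere, because the radial factor has $L^4$ norm at least its $L^2$ norm.

\paragraph*{Dot-product kernels.}
A continuous dot-product kernel has an expansion $\kappa=\sum_\ell a_\ell P_\ell$ with $a_\ell\ge0$ \cite{Sch42}. We normalize $\kappa(1)=\sum_\ell a_\ell=1$. The eigenvalues are $a_\ell/N_\ell$ with multiplicity $N_\ell$, and the RKHS $\cH_\kappa$ has the norm $\|f\|_\kappa^2=\sum_\ell N_\ell\|f_\ell\|_2^2/a_\ell$. With $A(L)=\sum_{\ell>L}a_\ell$,
\begin{equation}\label{eq:tail}
\|f_{>L}\|_\infty^2\le A(L)\,\|f_{>L}\|_\kappa^2,\qquad
\|f_{>L}\|_2^2\le \frac{A(L)}{N_L}\,\|f_{>L}\|_\kappa^2 .
\end{equation}
By \cite{KWW08} (see also \cite[Proposition 2.7]{Kun18}), every deterministic algorithm that uses $n$ exact values has worst-case $L^\infty$ error at least $\Lambda(n)$ on the unit ball. For every $\ell$,
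\begin{equation}\label{eq:kww}
\Lambda(n)^2\ge a_\ell\,(1-n/N_\ell).
\end{equation}

\subsection{Power Series Kernels}

We call $\kappa$ a \emph{power series kernel} if $\kappa(t)=\sum_\ell b_\ell t^\ell$ with $b_\ell\ge0$ and $\sum_\ell b_\ell=1$. These are exactly the normalized continuous functions that define a kernel in every dimension \cite{Sch42}. They include the Gaussian, Laplace, ReLU and neural tangent kernels. Put $B(L)=\sum_{\ell>L}b_\ell$. The feature map $x\mapsto(\sqrt{b_\ell}\,x^{\otimes\ell})_\ell$ shows that, for any tensors $\theta_\ell$,
\begin{equation}\label{eq:feature}
f(x)=\sum_\ell\sqrt{b_\ell}\,\langle\theta_\ell,x^{\otimes\ell}\rangle
\quad\Longrightarrow\quad \|f\|_\kappa^2\le\sum_\ell\|\theta_\ell\|^2 .
\end{equation}
By the recurrence $tP_\ell=\frac{\ell+d-2}{2\ell+d-2}P_{\ell+1}+\frac{\ell}{2\ell+d-2}P_{\ell-1}$, the monomial $t^\ell$ is a convex combination of $P_0,\dots,P_\ell$ in which $P_\ell$ has weight at least $2^{-\ell}$. Hence, for every nondecreasing $\psi\ge0$,
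\begin{equation}\label{eq:ab}
\sum_\ell a_\ell\psi(\ell)\le\sum_\ell b_\ell\psi(\ell),\qquad\text{and}\qquad a_\ell\ge2^{-\ell}b_\ell .
\end{equation}

\section{Main Results}

A \emph{randomized algorithm with $n$ queries} chooses $x_1,\dots,x_n\in\Sd$ in turn and observes $f(x_i)$. Each choice may depend measurably on a random seed and on the earlier answers. The output is a function $\hat f$, with $\hat f(x)$ jointly measurable in $x$, the seed and the answers. The algorithm has \emph{accuracy} $\epsilon$ if
\[
\PP\big(\|\hat f-f\|_\infty\le\epsilon\big)\ge0.9\qquad\text{for every }f\text{ with }\|f\|_\kappa\le1 .
\]
Let $e(n)=e_{\kappa,d}(n)$ be the infimum of the accuracies achievable with $n$ queries. For a power series kernel, define
\[
\Psi(m)=\Big(\sum_{\ell:\ D_\ell>m}b_\ell\,\min\{1,2^\ell/m\}\Big)^{1/2}.
\]

\begin{theorem}[Characterization]\label{thm:main}
There is an absolute integer $C$ such that, for every power series kernel, every $d\ge3$ and all integers $m,n\ge1$,
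\[
e(Cdm^7)\lesssim\Psi(m)\qquad\text{and}\qquad e(n)\gtrsim\Psi\big((2n)^C\big).
\]
The upper bound is attained with non-adaptive queries.
\end{theorem}

The constants are absolute, so $\kappa$ may depend on $d$. If $\kappa$ is fixed, we call it \emph{polynomially learnable} when $e_{\kappa,d}(n)\lesssim_\kappa d^\alpha n^{-\beta}$ for some $\alpha,\beta>0$ and all $n,d$.

\begin{corollary}\label{cor:dich}
Fix a power series kernel $\kappa$.
\begin{enumerate}
\item $\kappa$ is polynomially learnable if and only if its radius of convergence exceeds one. In that case $e(n)\lesssim_\kappa(d/n)^\beta$ for some $\beta>0$.
\item For every $\epsilon>0$, accuracy $\epsilon$ is achievable with $O_{\kappa,\epsilon}(d)$ queries. If $\kappa$ is not constant and $\epsilon\le\epsilon_0(\kappa)$, more than $d/2$ queries are necessary.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} is contained in Theorems~\ref{thm:upper} and~\ref{thm:lower} below. The corollary is proved in Appendix~\ref{app:cor}.

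\subsection{Upper Bounds}

The basic measurement for degree $\ell$ uses $2\ell+1$ points on a great circle. Draw a uniformly random orthonormal pair $(u,w)$. For $0\le j\le2\ell$, let $\vartheta_j=2\pi j/(2\ell+1)$ and let $y_j$ be the answer at $u\cos\vartheta_j+w\sin\vartheta_j$. Form the polynomial
\begin{equation}\label{eq:W}
W_\ell(x)=N_\ell\,\mathrm{Re}\Big[(x^\top u+\ii\,x^\top w)^\ell\cdot\frac1{2\ell+1}\sum_{j=0}^{2\ell}y_j\,e^{-\ii\ell\vartheta_j}\Big].
\end{equation}
Given a budget $n$ and a cutoff $L$, spend at most $n/2^{\ell+1}$ queries on independent copies of $W_\ell$ for each $\ell\le L$. Let $\hat f_\ell$ be their pointwise median of means, with the group sizes given in Appendix~\ref{app:upper}. The \emph{great-circle estimator} is $\hat f=\sum_{\ell\le L}\hat f_\ell$. It does not depend on $\kappa$, and evaluating it at a point takes $O(nd)$ arithmetic operations.

\begin{theorem}[Upper bound]\label{thm:upper}
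Let $\kappa=\sum_\ell a_\ell P_\ell$ be any dot-product kernel. There are absolute constants $C_0,C$ such that the following hold.
\begin{enumerate}
\item Let $\|f\|_\kappa\le1$, $\delta\in(0,1)$, $q=d+\log(1/\delta)$ and $n\ge C_03^Lq$. Allow the answers to carry independent centered noise of variance at most $\varsigma^2$, independent of the queries. With probability at least $1-\delta$, the great-circle estimator satisfies
\[
\|\hat f-f\|_\infty^2\lesssim A(L)+\frac qn\Big(\sum_\ell81^{\min\{\ell,L\}}a_\ell+\varsigma^2\,9^LN_L\Big).
\]
\item For all $m,n\ge1$,
\begin{equation}\label{eq:upper}
e(n)^2\lesssim\sum_\ell a_\ell\min\Big\{1,\frac{81^\ell d}{n}\Big\},\qquad
e(Cdm^7)^2\lesssim\sum_{\ell:\,D_\ell>m}a_\ell\min\Big\{1,\frac{2^\ell}m\Big\}.
\end{equation}
Both bounds are attained non-adaptively. For a power series kernel, both hold with $b_\ell$ in place of $a_\ell$.
\end{enumerate}
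\end{theorem}

Since $N_L\le d^L$, noise of level $\varsigma\le(9d)^{-L/2}$ changes the bound in part 1 by a constant factor only. Thus the method does not rely on infinite precision.

\paragraph*{Examples.}
The Gaussian kernel $\exp(-\|x-x'\|^2/h^2)$ has the entire profile $\kappa(t)=\exp(2(t-1)/h^2)$. By \eqref{eq:upper}, $e(n)^2\lesssim\kappa(81)\,d/n$. So $O_h(d/\epsilon^2)$ queries suffice, although $\Lambda(n)$ admits no bound of the form $d^\alpha n^{-\beta}$ \cite{CLW23}.

Next, consider two-layer networks of arbitrary width,
\[
f(x)=\sum_ic_i\,\sigma(w_i^\top x+t_i),\qquad \sum_i|c_i|\le1,\quad\|w_i\|\le1,\quad|t_i|\le1 .
\]
Suppose that $\sigma$ is holomorphic on a strip $|\mathrm{Im}\,z|<R_0$ with $R_0>1$, as are the sigmoid, tanh, softplus, SiLU and GELU. Fix $R\in(1,R_0)$. By Cauchy's estimate, the Taylor coefficients of $\sigma$ at any point of $[-1,1]$ are $O_{\sigma,R}(R^{-\ell})$. By \eqref{eq:feature}, all these networks have norm $O_{\sigma,R}(1)$ for the kernel with $b_\ell=(1-1/R)R^{-\ell}$. They can therefore be recovered to uniform accuracy $\epsilon$ on $\Sd$ from $d\cdot\mathrm{poly}(1/\epsilon)$ non-adaptive queries, with no genericity assumption on the weights.

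\subsection{Lower Bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ such that every power series kernel satisfies $e(n)\gtrsim\Psi((2n)^C)$ for all $n\ge1$. Moreover,
\begin{equation}\label{eq:lower}
e(n)^2\gtrsim B(C\log n)\qquad\text{for }2\le n\le e^d .
\end{equation}
\end{theorem}

\paragraph*{Comparison with \cite{KWW08} and \cite{CLW23}.}
The next proposition shows that Corollary~\ref{cor:dich} fails in the neighboring access models. Case (a) follows from \cite{KWW08}, and case (b) for independent inputs follows from \cite{CLW23}.

\begin{proposition}\label{prop:others}
Fix a power series kernel that is not a polynomial, and let $p>0$. There is an $\epsilon>0$ such that, for all large $d$, accuracy $\epsilon$ requires more than $d^p$ evaluations in each of these models:
\begin{itemize}
\item[(a)] exact deterministic adaptive queries;
\item[(b)] randomized adaptive queries with Gaussian noise of a fixed level $\varsigma>0$;
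\item[(c)] exact values at independent uniform points.
\end{itemize}
\end{proposition}

One might expect from case (c) that $\Lambda(n)$ remains a lower bound for exact uniform samples. This is false, and the gap can be exponential.

\begin{proposition}\label{prop:sep}
Let $d\ge4$ be even and $\kappa=P_d$. Then $\Lambda(n)^2\ge1/2$ for $n\le2^{d-3}$. Yet, for $\epsilon\in(0,1)$, exact values at $O(d^{5/2}\epsilon^{-2}\log(d/\epsilon))$ independent uniform points achieve accuracy $\epsilon$.
\end{proposition}

So the factor $\min\{1,\varsigma\}$ in the lower bound of \cite{CLW23} cannot be removed. Both propositions are proved in Appendix~\ref{app:comp}.

\paragraph*{Examples.}
The normalized random feature kernels of the step function and the ReLU are \cite{CS09}
\[
\kappa_0(t)=1-\frac{\arccos t}\pi,\qquad \kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}\pi .
\]
Since $\kappa_1''=\kappa_0'=\pi^{-1}(1-t^2)^{-1/2}$, their tails are $B(L)\asymp(1+L)^{-1/2}$ and $B(L)\asymp(1+L)^{-3/2}$, respectively. For $n\ge d^2$, \eqref{eq:upper} gives $e(n)^2\lesssim n^{-1/4}+B(\frac1{18}\log n)$. Together with \eqref{eq:lower}, this yields
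\[
e_{\kappa_0,d}(n)\asymp(\log n)^{-1/4},\qquad e_{\kappa_1,d}(n)\asymp(\log n)^{-3/4},\qquad d^2\le n\le e^d,
\]
with constants independent of $d$. The neural tangent kernel $(\kappa_1+t\kappa_0)/2$ has the first of these rates. In particular, $d^2$ randomized queries drive the error to zero as $d\to\infty$, which no polynomial budget does in models (a)--(c).

\section{Proof Sketch}

The proofs have three components. We state them here and give the details in the appendices.

\paragraph*{Isolating one degree on a great circle.}
For $f$ in the unit ball, $f_\ell$ can have supremum $\sqrt{a_\ell}$ while its $L^2$ norm is at most $\sqrt{a_\ell/N_\ell}$. The plain Monte Carlo estimate of $f_\ell(x)$ multiplies the labels by weights of size $\sqrt{N_\ell}$. This would be harmless if the labels had size $N_\ell^{-1/2}$, but the lower degrees are much larger. On a great circle the lower degrees have no frequency $\ell$, so \eqref{eq:W} cancels them exactly.

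\begin{proposition}\label{prop:circle}
Under the noise assumption of Theorem~\ref{thm:upper}, for every continuous $f$ and every $x\in\Sd$,
\[
\E W_\ell(x)=f_\ell(x),\qquad \E W_\ell(x)^2\le4^\ell N_\ell\big(\|f_{\ge\ell}\|_4^2+\varsigma^2\big).
\]
\end{proposition}

For exact labels and $f$ in the unit ball, the second moment is then $2^{O(\ell)}$ in every dimension. Uniformity in $x$ costs a factor of order $(\ell+1)d$ in the number of queries. See Appendix~\ref{app:upper}.

\paragraph*{Relating the error to a projection.}
In the absence of label noise, the target has to supply its own. We take a random Gaussian element of the RKHS and add a peak at a random location $v$. For points $x_1,\dots,x_n\in\Sd$, define
\[
V_\ell=\mathrm{span}\{x_1^{\otimes\ell},\dots,x_n^{\otimes\ell}\},\qquad K_\ell(v)=\|\Pi_{V_\ell}v^{\otimes\ell}\|^2 .
\]
The signal-to-noise ratio of the peak in degree $\ell$ is $D_\ell K_\ell(v)$. From now on $v$ is uniform on $\Sd$.

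\begin{proposition}\label{prop:test}
Let $\kappa$ be a power series kernel, $I$ a set of degrees and $\eta\in(0,1]$, with $\eta^2D_\ell\ge1600$ for $\ell\in I$. Suppose that, for every fixed choice of $n$ points,
\[
\PP_v\Big(\eta^2\sum_{\ell\in I}D_\ell K_\ell(v)\le\frac1{16}\Big)\ge\frac34 .
\]
Then $e(n)\ge\frac{\eta}{80}\big(\sum_{\ell\in I}b_\ell\big)^{1/2}$.
\end{proposition}

The proof is in Appendix~\ref{app:test}.

\paragraph*{Bounding the projection.}
Dimension counting does not suffice: for a uniformly random $n$-dimensional subspace of $\mathrm{Sym}^\ell$, the mean of $D_\ell K_\ell(v)$ would be $n$. We use instead the inclusion $V_{j+l}\subset V_j\otimes V_l$, which holds however the points are placed. It makes $K_\ell$ submultiplicative, and it also bounds all partial traces of tensors in $V_j$.

\begin{proposition}\label{prop:span}
For any $x_1,\dots,x_n\in\Sd$ the following hold.
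\begin{enumerate}
\item $K_j\le1$ and $K_{j+l}\le K_jK_l$ for all $j,l\ge0$.
\item $\E_vK_j(v)\le n^2\gamma_j$, where $\gamma_j=\prod_{i=0}^{j-1}\frac{2i+1}{2i+d}$.
\item Let $C_1$ be a sufficiently large absolute integer, $M=(2n)^{C_1}$ and $I_1=\{\ell:\min\{2^\ell,D_\ell\}\ge M\}$. With probability at least $3/4$, $\sum_{\ell\in I_1}D_\ell K_\ell(v)\le1/16$.
\end{enumerate}
\end{proposition}

To see the mechanism, suppose that $\log n\ll\ell\le d$. Part 2 at $j\approx\log n$ and part 1 give $K_\ell\le(O(\log n)/d)^\ell$ for most $v$. Since $D_\ell\le(2ed/\ell)^\ell$, the signal-to-noise ratio is at most $(O(\log n)/\ell)^\ell$. The proposition and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:span}.

\section{Conclusion}

For exact randomized queries, the $L^\infty$ learnability of a power series kernel is governed by $\Psi$ and not by the spectral tail. Polynomial learnability is equivalent to analyticity, and adaptivity brings at most a polynomial gain. Two questions remain. Our characterization allows a polynomial change of the budget, so it does not identify the best base in the cost $2^{\Theta(\ell)}$ of degree $\ell$. Also, the upper bound holds for all dot-product kernels, whereas the lower bound uses nonnegative Taylor coefficients. Proposition~\ref{prop:sep} shows that an isolated harmonic degree can be much cheaper than $2^{\Theta(\ell)}$, so a formula for general spectra must take a different form.

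\appendix

\section{Proofs of Proposition~\ref{prop:circle} and Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph*{Proof of Proposition~\ref{prop:circle}.}
Put $\zeta=x^\top u+\ii\,x^\top w$ and write $e^{-\ii\vartheta_j}(u+\ii w)=u_j+\ii w_j$. Then $(u_j,w_j)$ is again a uniform orthonormal pair, and $u_j$ is the $j$-th query point. By \eqref{eq:laplace},
\[
\E\big[y_je^{-\ii\ell\vartheta_j}\zeta^\ell\big]=\E\big[f(u_j)(x^\top u_j+\ii\,x^\top w_j)^\ell\big]=\E\big[f(u_j)P_\ell(x^\top u_j)\big]=f_\ell(x)/N_\ell .
\]
This proves the first claim.

On the circle, $f-f_{\ge\ell}$ is a trigonometric polynomial with frequencies in $(-\ell,\ell)$. None of them is congruent to $\ell$ modulo $2\ell+1$. Hence
\[
S:=\frac1{2\ell+1}\sum_jf(u_j)e^{-\ii\ell\vartheta_j}=\frac1{2\ell+1}\sum_jf_{\ge\ell}(u_j)e^{-\ii\ell\vartheta_j},
\qquad\text{so}\qquad(\E|S|^4)^{1/4}\le\|f_{\ge\ell}\|_4 .
\]
The variable $|\zeta|^2$ has the $\mathrm{Beta}(1,d/2-1)$ distribution. Since $(d/2)_{2\ell}\ge(d/2)_\ell^2\ge4^{-\ell}(d)_\ell^2$,
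\[
\E|\zeta|^{4\ell}=\frac{(2\ell)!}{(d/2)_{2\ell}}\le\frac{16^\ell}{D_\ell^2}\le\frac{16^\ell}{N_\ell^2}.
\]
Finally, $\E W_\ell(x)^2\le N_\ell^2\,\E[(|S|^2+\varsigma^2)|\zeta|^{2\ell}]$, and the Cauchy--Schwarz inequality gives the second claim. \qed

\begin{lemma}\label{lem:median}
Let $p_1,\dots,p_R$ be i.i.d.\ random polynomials on $\R^d$ of degree at most $\ell$, with $\E p_1(x)^2\le s^2$ for all $x\in\Sd$. Suppose that $R$ is odd and $R\ge C(d\log(\ell+2)+\log(1/\delta))$ for a large absolute constant $C$. With probability at least $1-\delta$, the median of $p_1(x),\dots,p_R(x)$ lies in $[-2s,2s]$ for all $x\in\Sd$ simultaneously.
\end{lemma}

\begin{proof}
Each set $E_x=\{p:p(x)^2>4s^2\}$ has probability at most $1/4$. By Warren's theorem (see \cite{GJ95}), $m\ge d$ polynomials of degree at most $r$ in $d$ variables realize at most $(8erm/d)^d$ sign patterns. If $\{E_x\}$ shatters $m\ge d$ polynomials, then $2^m\le(16e(\ell+1)m/d)^d$. So this class has VC dimension $\nu\lesssim d\log(\ell+2)$. By \cite[Theorem 8.3.23]{Ver18} and the bounded differences inequality, with probability at least $1-\delta$ all empirical frequencies of the sets $E_x$ are within $O(\sqrt{(\nu+\log(1/\delta))/R})$ of their probabilities. For large $C$ they are all below $1/2$.
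\end{proof}

\paragraph*{Proof of part 1 of Theorem~\ref{thm:upper}.}
For degree $\ell$, use an odd number $R_\ell\asymp(\ell+1)q$ of groups, large enough for Lemma~\ref{lem:median} with failure probability $\delta/2^{\ell+1}$. Each group averages
\[
r_\ell=\Big\lfloor\frac n{2^{\ell+1}(2\ell+1)R_\ell}\Big\rfloor
\]
copies of $W_\ell$. We have $2^\ell(\ell+1)^2\lesssim(9/4)^\ell$. So for large $C_0$, $r_\ell\ge1$ and $r_\ell\gtrsim(4/9)^\ell n/q$. Apply the lemma to the group averages minus $f_\ell$. By Proposition~\ref{prop:circle}, with probability at least $1-\delta$,
\begin{equation}\label{eq:perdegree}
\|\hat f_\ell-f_\ell\|_\infty\lesssim3^\ell\sqrt{N_\ell}\,\big(\|f_{\ge\ell}\|_4+\varsigma\big)\sqrt{q/n}\qquad\text{for all }\ell\le L .
\end{equation}
We claim that, for $-1\le J<L$,
\begin{equation}\label{eq:sum}
\sum_{J<\ell\le L}3^\ell\sqrt{N_\ell}\,\|f_{\ge\ell}\|_4\le3\Big(\sum_{j>J}81^{\min\{j,L\}}a_j\Big)^{1/2}.
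\end{equation}
Use $\|f_{\ge\ell}\|_4\le\sum_{j=\ell}^{2L}\|f_j\|_4+\|f_{>2L}\|_4$. For $J<j\le2L$ we have $j/2\le\min\{j,L\}$. By \eqref{eq:hyper}, the total contribution of $f_j$ to the left side of \eqref{eq:sum} is at most
\[
\tfrac32\,3^{\min\{j,L\}}\sqrt{N_j}\cdot3^{j/2}\sqrt{a_j/N_j}\,\|f_j\|_\kappa\le\tfrac32\,9^{\min\{j,L\}}\sqrt{a_j}\,\|f_j\|_\kappa .
\]
For $g=f_{>2L}$, \eqref{eq:tail} gives $\|g\|_4\le(\|g\|_\infty\|g\|_2)^{1/2}\le\sqrt{A(2L)}\,N_{2L}^{-1/4}\|g\|_\kappa$. By \eqref{eq:dims}, $\sqrt{N_L}\,N_{2L}^{-1/4}\le2^{(L+1)/2}$. So $g$ contributes at most $3\cdot9^L\sqrt{A(2L)}\,\|g\|_\kappa$. The Cauchy--Schwarz inequality now gives \eqref{eq:sum}. Part 1 follows from \eqref{eq:perdegree}, \eqref{eq:sum} with $J=-1$, and $\|f_{>L}\|_\infty^2\le A(L)$. \qed

\paragraph*{Proof of part 2 of Theorem~\ref{thm:upper}.}
Take $\varsigma=0$ and $\delta=1/20$, so that $q\le2d$. We may assume that $C_0$ is an integer. If $n<2C_0d$, the zero estimator satisfies the first bound in \eqref{eq:upper}. Otherwise that bound follows from part 1 with the largest $L$ such that $2C_0d\,81^L\le n$.

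For the second bound, denote its right side by $\Phi$. Let $J$ and $L$ be the largest integers with $D_J\le m$ and $2^L\le m$. We treat three ranges of degrees.

\emph{Degrees above $\max\{J,L\}$.} We estimate these by zero. The squared error is at most $A(\max\{J,L\})\le\Phi$.

\emph{Degrees $J<\ell\le L$, if there are any.} We use the estimators $\hat f_\ell$ with budget $n=2C_0dm^7$. Note that
\[
81^{\min\{j,L\}}m^{-7}\le\big(2^{\min\{j,L\}}/m\big)^7\le\min\{1,2^j/m\}.
\]
By \eqref{eq:perdegree} and \eqref{eq:sum}, the squared error is $O(\Phi)$ with probability at least $0.95$.

\emph{Degrees at most $J$.} By Carath\'eodory's theorem and \eqref{eq:dims}, there is a cubature rule with weights $\omega_i>0$ and at most $2D_{2J}\le2m^2$ nodes $z_i\in\Sd$ that is exact for polynomials of degree at most $2J$. For a uniformly random rotation $U$, put
\[
\mathcal I_Ug(x)=\sum_i\omega_i\,g(Uz_i)\sum_{\ell\le J}N_\ell P_\ell(x^\top Uz_i).
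\]
Exactness gives $\mathcal I_Uf-f_{\le J}=\mathcal I_Ug$ with $g=f_{>J}$, and this has mean zero. The reproducing property, Cauchy--Schwarz and exactness give
\[
\|\mathcal I_Ug\|_2^2=\sum_i\omega_i\,g(Uz_i)\,\mathcal I_Ug(Uz_i)\le\Big(\sum_i\omega_i\,g(Uz_i)^2\Big)^{1/2}\|\mathcal I_Ug\|_2 .
\]
Hence $\E\|\mathcal I_Ug\|_2^2\le\|g\|_2^2\le A(J)$. Every polynomial $p$ of degree at most $J$ satisfies $\|p\|_\infty^2\le(\sum_{\ell\le J}N_\ell)\|p\|_2^2\le2m\|p\|_2^2$. Average $\mathcal I_Uf$ over $m^2$ independent rotations. This uses at most $2m^4$ queries and estimates $f_{\le J}$ with expected squared $L^\infty$ error at most $2A(J)/m\le2\Phi$. By Markov's inequality, the squared error is at most $40\Phi$ with probability at least $0.95$.

Adding the three parts proves the second bound. The versions with $b_\ell$ follow from \eqref{eq:ab}. \qed

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

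We may assume that $I$ is finite and that $b=\sum_{\ell\in I}b_\ell>0$. For $\theta\in\bigoplus_{\ell\in I}\mathrm{Sym}^\ell$, define
\[
F_\theta(x)=\frac1{20\sqrt b}\sum_{\ell\in I}\frac{b_\ell}{\sqrt{D_\ell}}\langle\theta_\ell,x^{\otimes\ell}\rangle,
\qquad\text{so that}\qquad
\|F_\theta\|_\kappa^2\le\frac1{400\,b}\sum_{\ell\in I}\frac{b_\ell\|\theta_\ell\|^2}{D_\ell}
\]
by \eqref{eq:feature}. Let $G$ be a standard Gaussian vector in this space, independent of $v$, and let $\mu_v=(\eta\sqrt{D_\ell}\,v^{\otimes\ell})_{\ell\in I}$. We run an algorithm on the target $F_\theta$, where $\theta=G$ under $\PP_0$ and $\theta=G+\mu_v$ under $\PP_1$. Put $\Delta=F_{\mu_v}(v)=\eta\sqrt b/20$. Suppose, for a contradiction, that the algorithm has accuracy $\Delta/4$.

\paragraph*{Step I: The output separates $\PP_0$ from $\PP_1$.}
We have $\|F_{\mu_v}\|_\kappa\le1/20$, $\E\|F_G\|_\kappa^2\le1/400$, and
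\[
\E F_G(v)^2=\frac1{400\,b}\sum_{\ell\in I}\frac{b_\ell^2}{D_\ell}\le\frac{\Delta^2}{1600}.
\]
So with probability at least $0.98$, $\|F_G\|_\kappa\le1/2$ and $|F_G(v)|<\Delta/4$. On this event both targets lie in the unit ball. Therefore $\mathcal E=\{\hat f(v)<\Delta/2\}$ satisfies
\begin{equation}\label{eq:sep}
\PP_0(\mathcal E)\ge0.88,\qquad\PP_1(\mathcal E)\le0.12 .
\end{equation}

\paragraph*{Step II: The likelihood ratio.}
Condition on $v$ and the seed. Let $\mathcal T$ be the $\sigma$-field generated by the numbers $\langle\theta_\ell,x_i^{\otimes\ell}\rangle$ for $\ell\in I$ and $i\le n$. These determine the answers, the queries and the output. They also determine $V=\bigoplus_{\ell\in I}V_\ell$ and $\Pi_V\theta$.

Under $\PP_0$ and given $\mathcal T$, the vector $\theta-\Pi_V\theta$ is standard Gaussian on $V^\perp$. This follows by induction over the scalar measurements. Each one has a direction determined by the earlier ones, so it reveals at most one coordinate of the remaining Gaussian vector and leaves the orthogonal coordinates independent. Put
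\[
Z=\langle\Pi_V\mu_v,\theta\rangle,\qquad Q=\|\Pi_V\mu_v\|^2=\eta^2\sum_{\ell\in I}D_\ell K_\ell(v).
\]
Then, for every real $s$,
\[
\E_0\big[e^{s\langle\mu_v,\theta\rangle-s^2\|\mu_v\|^2/2}\,\big|\,\mathcal T\big]=e^{sZ-s^2Q/2}.
\]
Taking $s=1$ shows that $e^{Z-Q/2}$ is the likelihood ratio of $\PP_1$ to $\PP_0$ on $\mathcal T$. Taking $s=-8$ gives $\E_0e^{-8Z-32Q}=1$, and hence $\PP_0(Z\le-1/2,\ Q\le1/16)\le e^{-2}$.

\paragraph*{Step III: Averaging over $v$ and the seed.}
Under $\PP_0$ the queries are independent of $v$, even if they are adaptive. The hypothesis therefore gives $\PP_0(Q>1/16)\le1/4$. So the likelihood ratio is at least $e^{-1/2-1/32}>1/2$ outside an event of $\PP_0$-probability at most $1/4+e^{-2}<0.4$. It follows that $\PP_1(\mathcal E)\ge\frac12(0.88-0.4)=0.24$, which contradicts \eqref{eq:sep}. Thus $e(n)\ge\Delta/4$. \qed

\section{Proofs of Proposition~\ref{prop:span} and Theorem~\ref{thm:lower}}\label{app:span}

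\paragraph*{Proof of part 1.}
Since $x_i^{\otimes(j+l)}=x_i^{\otimes j}\otimes x_i^{\otimes l}$, we have $V_{j+l}\subset V_j\otimes V_l$. Hence
\[
K_{j+l}(v)\le\|\Pi_{V_j}v^{\otimes j}\otimes\Pi_{V_l}v^{\otimes l}\|^2=K_j(v)K_l(v).
\]
Also $K_j(v)\le\|v^{\otimes j}\|^2=1$.

\paragraph*{Proof of part 2.}
Let $T\in V_j$ have norm one. For $2i\le j$, let $\tr^iT$ be the contraction of the first $i$ indices of $T$ with the next $i$. Let $(\varphi_s)$ be an orthonormal basis of $V_i$; it has at most $n$ elements. Since $V_j\subset V_i\otimes V_i\otimes V_{j-2i}$, we can write $T=\sum_{s,t}\varphi_s\otimes\varphi_t\otimes T_{st}$ with $\sum_{s,t}\|T_{st}\|^2=1$. Then
\[
\|\tr^iT\|^2=\Big\|\sum_sT_{ss}\Big\|^2\le n\sum_s\|T_{ss}\|^2\le n .
\]
Let $g$ be standard Gaussian in $\R^d$. Wick's formula expresses $\E\langle T,g^{\otimes j}\rangle^2$ as a sum over the $(2j-1)!!$ pairings of the indices of two copies of $T$. A pairing with $i$ pairs inside the first copy also has $i$ pairs inside the second. Since $T$ is symmetric, it contributes $\|\tr^iT\|^2\le n$. Dividing by $\E\|g\|^{2j}=d(d+2)\cdots(d+2j-2)$ gives $\E_v\langle T,v^{\otimes j}\rangle^2\le n\gamma_j$. Summing over an orthonormal basis of $V_j$ proves part 2.

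\paragraph*{Proof of part 3.}
Put $h=\log(2n)$ and $L=\min I_1$, and note that $\lceil h\rceil\le2h$. We use the identity $\sum_\ell D_\ell y^\ell=(1-y)^{-d}$ for $0\le y<1$.

\emph{Case 1: $h\le d/800$.} Let $r=\lceil h\rceil$ and $\rho=100r/d\le1/4$. The AM--GM inequality gives $(2j-1)!!\le j^j$. So for $r\le j<2r$,
\[
\E K_j\le e^{2j}(j/d)^j\le(15r/d)^j,\qquad\PP(K_j>\rho^j)\le0.15^j .
\]
These probabilities sum to less than $1/4$. Every $\ell\ge r$ is a sum of integers from $[r,2r)$. By part 1, with probability at least $3/4$ we have $K_\ell\le\rho^\ell$ for all $\ell\ge r$. Since $2^L\ge M$, we have $L\ge r$, and on this event
\[
\sum_{\ell\ge L}D_\ell K_\ell\le2^{-L}(1-2\rho)^{-d}\le M^{-1}e^{4\rho d}\le(2n)^{800-C_1}\le\frac1{16}
\]
provided that $C_1\ge804$.

\emph{Case 2: $s:=h/d>1/800$.} Let $r=\lceil de^{9s}\rceil\le2de^{9s}$. Since $(d-1)/2\ge d/3$,
\[
\gamma_r\le\exp\Big(-\sum_{i<r}\frac{d-1}{2i+d}\Big)\le\Big(1+\frac{2r}d\Big)^{-(d-1)/2}\le e^{-3sd}=(2n)^{-3}.
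\]
By part 2, $K_r\le1/(2n)=e^{-h}$ with probability at least $3/4$. Put $\beta=e^{-9s}/6400$. On this event, part 1 gives, for $\ell\ge r$,
\[
K_\ell\le e^{-h\lfloor\ell/r\rfloor}\le e^{-h\ell/(2r)}\le e^{-2\beta\ell}.
\]
Because $s>1/800$, we have $2/\beta\le e^{C_2s}$ with $C_2=8000$. Moreover,
\[
e^{C_1sd}=M\le D_L\le\binom{L+d}d\le\big(e(1+L/d)\big)^d .
\]
Using $s>1/800$ again, a large absolute $C_1$ ensures that $L\ge de^{2C_2s}\ge r$. Then $\beta L\ge2de^{C_2s}\ge2C_2sd$, and
\[
\sum_{\ell\ge L}D_\ell K_\ell\le e^{-\beta L}(1-e^{-\beta})^{-d}\le e^{-\beta L}(2/\beta)^d\le e^{-C_2sd}=(2n)^{-C_2}\le\frac1{16}.
\]
This completes the proof of Proposition~\ref{prop:span}. \qed

\paragraph*{Proof of Theorem~\ref{thm:lower}.}
Proposition~\ref{prop:test} with $I=I_1$ and $\eta=1$ gives
\begin{equation}\label{eq:I1}
e(n)^2\gtrsim\sum_{\ell\in I_1}b_\ell .
\end{equation}
Next let $I_2=\{\ell:2^\ell<M,\ D_\ell>M^3\}$ and $\eta=1/M$. Then $\eta^2D_\ell>M\ge1600$ on $I_2$. Since
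\[
D_\ell\gamma_\ell=\prod_{i<\ell}\frac{d+i}{d+2i}\cdot\frac{2i+1}{i+1}\le2^\ell,
\]
part 2 of Proposition~\ref{prop:span} yields $\E[\eta^2\sum_{\ell\in I_2}D_\ell K_\ell]\le2n^2/M\le1/64$. By Markov's inequality, Proposition~\ref{prop:test} applies and gives $e(n)^2\gtrsim M^{-2}\sum_{\ell\in I_2}b_\ell$. Every $\ell$ with $D_\ell>M^3$ lies in $I_1\cup I_2$, so
\[
\Psi(M^3)^2\le\sum_{\ell\in I_1}b_\ell+M^{-2}\sum_{\ell\in I_2}b_\ell\lesssim e(n)^2 .
\]
As $\Psi$ is nonincreasing, the first claim holds for any $C\ge3C_1$.

Now let $2\le n\le e^d$ and $\ell>C\log n$. By concavity, $\log(1+Ct)\ge t\log(1+C)$ for $t=(\log n)/d\le1$. Hence
\[
D_\ell=\prod_{i=1}^{d-1}(1+\ell/i)\ge(1+\ell/d)^{d/2}\ge n^{\log(1+C)/2}.
\]
For large $C$, both $D_\ell$ and $2^\ell$ exceed $n^{2C_1}\ge M$. So $\ell\in I_1$, and \eqref{eq:lower} follows from \eqref{eq:I1}. \qed

\section{Proof of Corollary~\ref{cor:dich}}\label{app:cor}

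\paragraph*{Part 1.}
If the radius of convergence exceeds one, choose $s\in(0,1]$ with $\sum_\ell b_\ell81^{s\ell}<\infty$. Since $\min\{1,y\}\le y^s$, \eqref{eq:upper} gives $e(n)^2\lesssim_\kappa(d/n)^s$. Conversely, suppose that $e(n)\lesssim_\kappa d^\alpha n^{-\beta}$. Taking $n=\lfloor e^d\rfloor$ in \eqref{eq:lower} gives $B(Cd)\lesssim_\kappa d^{2\alpha}e^{-2\beta d}$ for every $d\ge3$. So $b_\ell$ decays exponentially.

\paragraph*{Part 2.}
By \eqref{eq:upper}, $e(rd)^2\lesssim\sum_\ell b_\ell\min\{1,81^\ell/r\}$. The right side does not depend on $d$ and tends to zero as $r\to\infty$.

For the lower bound, fix $\ell\ge1$ with $b_\ell>0$ and a unit vector $u$. For $g\in\R^d$, let
\[
f^g(x)=\frac{\sqrt{b_\ell}}{10\sqrt d}\,(u^\top x)^{\ell-1}g^\top x .
\]
Evaluating at the bisector of $g$ and the nearer of $\pm u$ gives $\|f^g\|_\infty\gtrsim_\kappa\|g\|/\sqrt d$. Let $g$ be standard Gaussian. By \eqref{eq:feature}, $\|f^g\|_\kappa\le1$ with probability at least $0.99$. Each query is a linear measurement of $g$. As in Appendix~\ref{app:test}, after $n\le d/2$ queries we have $g=g'+g''$, where $g'$ is known and $g''$ is conditionally standard Gaussian on a subspace of dimension at least $d/2$. Thus $\|g''\|\gtrsim\sqrt d$ with probability at least $1/2$. The vectors $g'\pm g''$ are equally likely and lead to the same output, so one of them has error at least $\|f^{g''}\|_\infty$. For $\epsilon\le\epsilon_0(\kappa)$ the error therefore exceeds $\epsilon$ with probability at least $1/4$. Accuracy $\epsilon$ would bound this probability by $0.11$. \qed

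\section{Proofs of Propositions~\ref{prop:others} and~\ref{prop:sep}}\label{app:comp}

\paragraph*{Proof of Proposition~\ref{prop:others}.}
Choose $j>2p$ and $\ell>j+p$ with $b_j,b_\ell>0$, and put $\epsilon=\frac18\sqrt{2^{-\ell}b_\ell}$. Let $n\le d^p$ and $d\to\infty$. By \eqref{eq:ab}, $a_j$ stays bounded away from zero and $\epsilon\le\sqrt{a_\ell}/8$. Also $N_j\asymp_jd^j$ and $N_\ell\asymp_\ell d^\ell$. Case (a) follows from \eqref{eq:kww}.

For the other cases, let $\phi_v(x)=\frac12\sqrt{a_\ell}\,P_\ell(v^\top x)$. Then $\|\phi_v\|_\kappa=1/2$, $\phi_v(v)\ge4\epsilon$, and $\E_v\phi_v(x)^2\le1/N_\ell$ for every $x$. We compare the targets $g$ and $g+\phi_v$. Here $g$ will be independent of $v$, with $\PP(\|g\|_\kappa>1/2)\le0.01$ and $g(v)\to0$ in probability. As in \eqref{eq:sep}, an algorithm of accuracy $\epsilon$ would separate the two by the event $\{\hat f(v)<\phi_v(v)/2\}$. So it suffices to show that the total variation distance between the two joint laws of $v$, the seed and the data tends to zero.

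In case (b), take $g=0$. Under this target the queries are independent of $v$. By the chain rule, the Kullback--Leibler divergence is at most $n/(2\varsigma^2N_\ell)\to0$.

In case (c), let $g$ be the centered Gaussian harmonic of degree $j$ with covariance $\frac{a_j}{400N_j}P_j(x^\top x')$. It has $\E\|g\|_\kappa^2=1/400$. The matrix $\Gamma=(P_j(x_i^\top x_{i'}))_{i,i'\le n}$ satisfies $\E\|\Gamma-\mathrm{Id}\|_F^2\le n^2/N_j\to0$. So $\Gamma\succeq\mathrm{Id}/2$ with probability tending to one. On that event, the divergence given $v$ and the inputs is at most $\frac{400N_j}{a_j}\sum_i\phi_v(x_i)^2$. The mean of this quantity is at most $400nN_j/(a_jN_\ell)\to0$. Pinsker's inequality completes both cases. \qed

\paragraph*{Proof of Proposition~\ref{prop:sep}.}
We have $N_d\ge\binom{2d-2}d\ge2^{d-2}$, so the first claim follows from \eqref{eq:kww}. The unit ball consists of the harmonics $f$ of degree $d$ with $\|f\|_2^2\le1/N_d$. Let $u$ be uniform and let $\chi$ be the indicator of $[-\frac1{2d},\frac1{2d}]$. The Funk--Hecke formula \cite{AH12} gives
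\[
\E[f(u)\chi(x^\top u)]=\lambda f(x),\qquad\lambda=\E[P_d(x^\top u)\chi(x^\top u)].
\]
We claim that $N_d\lambda^2\gtrsim d^{-3/2}$. By \eqref{eq:laplace}, $|P_d(0)|=\prod_{i<d/2}\frac{2i+1}{2i+d-1}$. Using $N_d\ge(d-1)_d/d!$, we get
\[
N_dP_d(0)^2\ge\prod_{i<d/2}\frac{2i+1}{2i+2}\cdot\frac{2i+d}{2i+d-1}\gtrsim d^{-1/2}.
\]
The even function $y=P_d/P_d(0)$ solves
\[
\big((1-t^2)^{(d-1)/2}y'\big)'=-d(2d-2)(1-t^2)^{(d-3)/2}y,\qquad y(0)=1,\quad y'(0)=0 .
\]
On $[0,\frac1{2d}]$, as long as $y$ is positive it decreases and satisfies $|y'(t)|\le4d^2t$. Hence $y(t)\ge1-2d^2t^2\ge1/2$ on this whole interval. Since $\E\chi(x^\top u)\gtrsim d^{-1/2}$, the claim follows.

Thus $f(u)\chi(x^\top u)/\lambda$ is an unbiased estimate of $f(x)$ with second moment at most $1/(N_d\lambda^2)\lesssim d^{3/2}$. Take a geodesic $\epsilon/(2d)$-net of $\Sd$ with $(O(d/\epsilon))^d$ points. Use a median of means with $O(d\log(d/\epsilon))$ groups, each of size $O(d^{3/2}/\epsilon^2)$. By the Chebyshev and Hoeffding inequalities and a union bound, it estimates $f$ within $\epsilon/2$ at all net points with probability at least $0.9$. Since $\|f\|_\infty\le1$, Bernstein's inequality on great circles shows that $f$ is $d$-Lipschitz. Returning the estimate at the nearest net point gives accuracy $\epsilon$. \qed

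\end{document}
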